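\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{Online Decentralized Frank-Wolfe: A short proof of the convergence gap bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online decentralized Frank-Wolfe lets a network of agents learn from non-convex losses without a coordinator. We give a short, self-contained proof of the convergence gap bound stated for it by Mitra, Thang, Nguyen, Trystram and Youssef. The proof replaces the network average by a weighted average, defined backwards along the iterations, whose increments are exact Frank-Wolfe steps for the agent under study. The same argument handles stochastic gradients.
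\end{abstract}

\section{Introduction}

Devices that collect data at the edge of a network must often learn as the data arrive, communicate only with nearby devices, and avoid costly projections. Mitra, Thang, Nguyen, Trystram and Youssef~\cite{Mitra} designed a conditional gradient algorithm for this situation. Their main theorem gives every agent a stationarity guarantee of order $T^{-1/2}$ after $T$ rounds, without convexity. This paper gives a simpler proof of that theorem.

\paragraph{Problem setting.}
There are $n$ agents on the vertices of a connected graph, and a convex set $\K\subseteq\mathbb{R}^d$ of diameter $D$. In round $t=1,\dots,T$, agent $i$ plays $\vect{x}_i^t\in\K$ and then learns its private loss $f_i^t$. It is evaluated on the global loss $F^t=\frac1n\sum_j f_j^t$. For a comparator $\vect{o}\in\K$, put
\[
\Gap_i(\vect{o})=\frac1T\sum_{t=1}^T\E_{\vect{x}_i^t}\bigl[\langle\nabla F^t(\vect{x}_i^t),\vect{x}_i^t-\vect{o}\rangle\bigr],
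\]
where $\E_{\vect{x}_i^t}$ averages over the agent's random choice among its candidate points of round $t$. The \emph{convergence gap} of agent $i$ is the supremum of $\Gap_i(\vect{o})$ over $\vect{o}\in\K$.

\subsection{Our contribution}

The analysis in~\cite{Mitra} follows the uniform average of the agents' iterates. It imports two pointwise estimates from~\cite{Wai}, one for consensus and one for gradient tracking. It then bounds the gap at the average, and transfers the result to an individual agent with a further lemma.

We work with agent $i$ from the start. A one-line recursion produces weighted averages $\vect{z}_\ell$ of the agents' iterates such that
\[
\vect{z}_{\ell+1}-\vect{z}_\ell=\eta_\ell(\vect{w}_\ell-\vect{x}_{i,\ell}),
\]
where $\vect{x}_{i,\ell}$ is the agent's own iterate and $\vect{w}_\ell$ is a convex combination of oracle outputs. The telescoping argument of centralized Frank-Wolfe then applies directly, and no transfer step is needed. Only the \emph{sum} of the network errors enters. So both imported estimates can be replaced by one elementary inequality, obtained by unrolling a linear recursion.

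This proves Theorem~1 of~\cite{Mitra} for the same algorithm and the whole range of step sizes $\min(1,A/\ell^\alpha)$, and indeed for any non-increasing step sizes. The hidden constant does not depend on $D$, on the Lipschitz constant $G$ or on the smoothness constant $\beta$. The weights matter here: a transfer from the uniform average by Cauchy--Schwarz costs a term of order $GDA/L^\alpha$, for $L$ inner iterations, which is absent from the claimed bound.

The proof also avoids two faulty steps in the appendix of~\cite{Mitra}. There the regret guarantee is applied to a comparator that changes with $t$, whereas we keep $\vect{o}$ fixed. Also, the estimates of~\cite{Wai} are quoted with decay $1/\ell$, although for these step sizes they give $1/\ell^\alpha$. Remark~\ref{rem:statement} and Section~\ref{sec:examples} explain how the hypotheses and the constants of the theorem must be read.

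Finally, a few more lines give the $O(T^{-1/4})$ bound of~\cite{Mitra} for stochastic gradients. They give $O(T^{-1/2})$ when the variance reduction step is switched off.

\subsection{Related Work}

\paragraph{Decentralized and online Frank-Wolfe.}
The algorithm combines Meta Frank-Wolfe~\cite{ChenHassani}, which assigns an online linear learner to each inner iteration, with the decentralized method of Wai et al.~\cite{Wai}. These papers and~\cite{Mitra} are the closest to ours. We keep their use of the oracles' regret and the fact that gradient tracking preserves the mean. Telescoping function values to bound a non-convex Frank-Wolfe gap appears in~\cite{Lacoste,Wai}, and bounding network errors in sum is common practice, see for instance~\cite{Xin}. The later papers~\cite{OneGrad,Delay} treat convex or submodular objectives. We know of no other proof of the theorem considered here.

\paragraph{Backward weights.}
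Probability vectors propagated backwards through stochastic matrices are Kolmogorov's absolute probability sequences. Nedi\'c and Liu~\cite{NedicLiu}, among others, use them to study consensus. Our weights add a restart at agent $i$, as in personalized PageRank~\cite{JehWidom}, with the step size as the restart probability. We have not seen this choice in the analysis of conditional gradient methods.

\paragraph{Stochastic feedback.}
That an online learner can be run on unbiased estimates is classical~\cite{Flaxman}. Pedramfar et al.~\cite{Pedramfar} dispensed with variance reduction in centralized Meta Frank-Wolfe for submodular maximization. Our stochastic extension carries that idea over to the present setting.

\section{Conditional Gradient based Algorithm}

We fix notation, then recall the two algorithms of~\cite{Mitra} and state their guarantees. The proofs are in Appendices~\ref{app:exact} and~\ref{app:stoc}.

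\subsection{Preliminaries and Notations}
\label{sec:prelim}

The mixing matrix $W$ has $W_{jk}=1/(1+\max\{\deg j,\deg k\})$ for adjacent $j,k$, zeros elsewhere off the diagonal, and row sums equal to $1$. It is symmetric and stochastic with positive diagonal. Since the graph is connected, the Perron--Frobenius theorem shows that its Euclidean operator norm $\lambda$ on vectors of sum zero is less than $1$. We set
\[
\tau=\frac{\sqrt{2n}}{1-\lambda}\ge1 .
\]
A differentiable function $f$ is called \emph{$\beta$-smooth} if $\nabla f$ is $\beta$-Lipschitz on $\K$, and \emph{$G$-Lipschitz} if $\|\nabla f\|\le G$ on $\K$.

An \emph{online linear optimization oracle} outputs $\vect{v}^t\in\K$ and then receives a vector $\vect{d}^t$. Its regret is $\sup_{\vect{o}\in\K}\frac1T\sum_t\langle\vect{d}^t,\vect{v}^t-\vect{o}\rangle$. We write $\mathcal{R}^T\ge0$ for a bound on the regret of every oracle used. Two standard oracles for compact $\K$ turn our bounds into rates.
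\begin{itemize}
\item Online gradient descent with step $\gamma$ has regret at most $\frac{D^2}{2\gamma T}+\frac{\gamma}{2T}\sum_t\|\vect{d}^t\|^2$ on every sequence~\cite{Zinkevich}.
\item Follow-the-perturbed-leader is projection-free. It has expected regret $O(T^{-1/2})$ on bounded sequences that are independent of its own randomness~\cite{KalaiVempala}.
\end{itemize}

\subsection{An Algorithm with Exact Gradients}

In each round, the agents take $L$ Frank-Wolfe steps towards points proposed by their oracles, and average with their neighbors before each step. Once the losses are revealed, they estimate the global gradient along these iterates and pass the estimates to the oracles.

\begin{algorithm}[ht]
\textbf{Input}: step sizes $\eta_1,\dots,\eta_L$ and oracles $\mathcal{O}_{j,\ell}$ for $1\le j\le n$, $1\le\ell\le L$.
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$, at all agents $j$ in parallel}
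\STATE Take any $\vect{x}^t_{j,1}\in\K$.
\FOR{$\ell=1$ to $L$}
\STATE Get $\vect{v}^t_{j,\ell}$ from $\mathcal{O}_{j,\ell}$.
\STATE $\vect{y}^t_{j,\ell}\gets\sum_{k=1}^nW_{jk}\vect{x}^t_{k,\ell}$ \ and \ $\vect{x}^t_{j,\ell+1}\gets(1-\eta_\ell)\vect{y}^t_{j,\ell}+\eta_\ell\vect{v}^t_{j,\ell}$.
\ENDFOR
\STATE Play $\vect{x}^t_j=\vect{x}^t_{j,\ell}$ for a uniformly random $\ell\in\{1,\dots,L\}$.
\STATE Observe $f^t_j$ and set $\vect{g}^t_{j,1}\gets\nabla f^t_j(\vect{x}^t_{j,1})$.
\FOR{$\ell=1$ to $L$}
\STATE $\vect{d}^t_{j,\ell}\gets\sum_{k=1}^nW_{jk}\vect{g}^t_{k,\ell}$ \ and \ $\vect{g}^t_{j,\ell+1}\gets\vect{d}^t_{j,\ell}+\nabla f^t_j(\vect{x}^t_{j,\ell+1})-\nabla f^t_j(\vect{x}^t_{j,\ell})$.
\STATE Give $\vect{d}^t_{j,\ell}$ to $\mathcal{O}_{j,\ell}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{Online decentralized Frank-Wolfe~\cite{Mitra}. As in~\cite{Wai}, both sums include the agent's own term.}
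\label{alg:exact}
\end{algorithm}

The error terms of the analysis are collected in
\[
\mathcal{E}=\frac1L\biggl(2\tau GD+4\tau^2\beta D^2\Bigl(1+3\sum_{\ell=1}^L\eta_\ell\Bigr)\biggr).
\]

\begin{theorem}
\label{thm:gap}
Suppose that the losses $f^t_j$, convex or not, are $\beta$-smooth and $G$-Lipschitz, and that $1\ge\eta_1\ge\dots\ge\eta_L>0$. Then, for every agent $i$ and every $\vect{o}\in\K$, Algorithm~\ref{alg:exact} satisfies
\begin{equation}
\label{eq:main}
\Gap_i(\vect{o})\le\frac{GD}{L\eta_L}+\mathcal{E}+\mathcal{R}^T .
\end{equation}
In particular, if $\eta_\ell=\min(1,A/\ell^\alpha)$ with $A>0$ and $\alpha\in(0,1)$, then
\begin{equation}
\label{eq:rate}
\sup_{\vect{o}\in\K}\Gap_i(\vect{o})\le O\left(\frac{GDA^{-1}}{L^{1-\alpha}}+\frac{AD^2\beta/2}{L^\alpha(1-\alpha)}+\mathcal{R}^T\right),
\end{equation}
with a constant depending only on $\tau$ and $A$. For $L=T$, $\alpha=1/2$ and either oracle of Section~\ref{sec:prelim}, the convergence gap is $O(T^{-1/2})$. For the randomized oracle, this holds in expectation, with losses and initial points fixed in advance.
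\end{theorem}

\begin{remark}
\label{rem:statement}
Inequality~\eqref{eq:rate} is the bound of~\cite[Theorem~1]{Mitra}. The statement there mentions the regularity of $F^t$ only, but its proof assumes that of each $f^t_j$, and that $\lambda<1$, through its Lemma~1. Regularity of $F^t$ alone is not enough (Section~\ref{sec:local}). The appendix of~\cite{Mitra} also restates~\eqref{eq:rate} with constant $1$ on the first two terms, the network entering only through an added $O(\log L/L)$. That version is false (Section~\ref{sec:topology}).
\end{remark}

\subsection{Algorithm with Stochastic Gradients}

The stochastic algorithm of~\cite{Mitra} replaces each $\nabla f^t_j(\vect{x}^t_{j,\ell})$ in Algorithm~\ref{alg:exact} by an estimate $\widetilde\nabla f^t_j(\vect{x}^t_{j,\ell})$, which produces vectors $\widetilde{\vect{g}}^t_{j,\ell}$ and $\widetilde{\vect{d}}^t_{j,\ell}$. The oracle $\mathcal{O}_{j,\ell}$ receives the moving average
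\[
\widetilde{\vect{a}}^t_{j,\ell}=(1-\rho_\ell)\widetilde{\vect{a}}^t_{j,\ell-1}+\rho_\ell\widetilde{\vect{d}}^t_{j,\ell},\qquad\widetilde{\vect{a}}^t_{j,0}=\vect{0}.
\]
Let $\mathcal{H}^t$ consist of the earlier rounds together with the losses, iterates and oracle outputs of round $t$.

\begin{theorem}
\label{thm:stoc}
Keep the hypotheses of Theorem~\ref{thm:gap}. Suppose that, given $\mathcal{H}^t$, the estimates of round $t$ are unbiased with variance at most $\sigma^2$. Let $\rho_1=1$ and $0<\rho\le\rho_\ell\le1$ for all $\ell\le L$, and let $\mathcal{R}^T$ bound the expected regrets. Then for every agent $i$,
\begin{equation}
\label{eq:stoc}
\sup_{\vect{o}\in\K}\E\bigl[\Gap_i(\vect{o})\bigr]\le\frac{GD}{L\eta_L}+\frac{\mathcal{E}}{\rho}+\mathcal{R}^T .
\end{equation}
With constants depending only on $\tau$ and $A$, the right side is
\begin{enumerate}
\item $O\bigl((GD+\beta D^2)L^{-1/4}+\mathcal{R}^T\bigr)$ for the choice $\eta_\ell=\min(1,A/\ell^{3/4})$, $\rho_\ell=2/\sqrt{\ell+3}$ of~\cite{Mitra};
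\item $O\bigl((GD+\beta D^2)L^{-1/2}+\mathcal{R}^T\bigr)$ for $\eta_\ell=\min(1,A/\sqrt{\ell})$, $\rho_\ell=1$.
\end{enumerate}
For $L=T$ and gradient descent oracles, the rates are $O(T^{-1/4})$ and $O(T^{-1/2})$ respectively.
\end{theorem}

\section{Examples}
\label{sec:examples}

The two examples below justify Remark~\ref{rem:statement}; the proofs do not use them. Join two cliques of size $m\ge2$ by a perfect matching. Let $u_j=1$ on one clique and $u_j=-1$ on the other, so that $Wu=\mu u$ with $\mu=\frac{m-1}{m+1}$. Take $\K=[-1,1]$, $x^t_{j,1}=u_j$ and $\eta_\ell=\ell^{-1/2}$. The losses will not depend on $t$.

Each $\mathcal{O}_{j,\ell}$ is online gradient descent started at $u_j$. If all feedback satisfies $u_jd_{j,\ell}\le0$, the oracles never move and have regret zero. In that case $x_{j,\ell}=s_\ell u_j$, where
\[
s_1=1,\qquad s_{\ell+1}=(1-\eta_\ell)\mu s_\ell+\eta_\ell\in(0,1].
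\]
The right side is non-decreasing in $s_\ell$ and in $\eta_\ell$, so $s_{\ell+1}\le s_\ell$ by induction. This in turn gives $s_\ell\ge\eta_\ell/(1-\mu+\eta_\ell)$. Fix an agent $i$ with $u_i=1$.

\subsection{Effect of Network Topology}
\label{sec:topology}

Let $f_j(x)=(x-u_j)^2/2$, so that $\nabla F(x)=x$, $\beta=1$ and $G=D=2$. Then $g_{j,\ell}=b_\ell u_j$ with $b_1=0$ and $b_{\ell+1}=\mu b_\ell+s_{\ell+1}-s_\ell\le0$. Hence $u_jd_{j,\ell}=\mu b_\ell\le0$, as required. For every $T$,
\[
\Gap_i(-1)=\frac1L\sum_{\ell=1}^Ls_\ell(s_\ell+1)\ge\frac{m+1-o(1)}{\sqrt L}\qquad(L\to\infty).
\]
The first two terms in~\eqref{eq:rate} add up to $8/\sqrt L$. So the hidden constant must grow with the network, and the value $1$ already fails for $m=8$.

\subsection{Effect of Decentralization}
\label{sec:local}

Let $f_j(x)=(1-\mu^{-L}u_j)x$, so that $F(x)=x$ is linear and $1$-Lipschitz. Then $d_{j,\ell}=1-\mu^{\ell-L}u_j$, and $u_jd_{j,\ell}=u_j-\mu^{\ell-L}\le0$ for $\ell\le L$. Thus $\Gap_i(-1)=\frac1L\sum_\ell(s_\ell+1)\ge1$ for all $L$ and $T$. No vanishing bound can therefore ignore the local losses.

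\section{Concluding remarks}

With weights adapted to one agent, the decentralized update becomes a centralized Frank-Wolfe step, and the convergence gap follows by telescoping. The identity behind this uses only that $W$ is stochastic. We have not tried to optimize the dependence on the network. Section~\ref{sec:topology} shows that some dependence is unavoidable.

\appendix

\section{Proof of Theorem~\ref{thm:gap}}
\label{app:exact}

For a matrix $U$ with rows $\vect{u}_1,\dots,\vect{u}_n$, let $\delta(U)=\max_{j,k}\|\vect{u}_j-\vect{u}_k\|$. This is a seminorm, and any two convex combinations of the rows are within distance $\delta(U)$ of each other. We write $e_j$ for the $j$-th unit row vector of $\mathbb{R}^n$. Sums over $\ell$ run from $1$ to $L$.

\begin{lemma}
\label{lem:mix}
Let $U_1=E_1$ and $U_{\ell+1}=WU_\ell+E_{\ell+1}$. Then $\delta(U_\ell)\le\sqrt{2n}\sum_{k=1}^\ell\lambda^{\ell-k}\delta(E_k)$. Consequently,
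\[
\sum_\ell\delta(U_\ell)\le\tau\sum_\ell\delta(E_\ell)\qquad\text{and}\qquad\max_\ell\delta(U_\ell)\le\tau\max_\ell\delta(E_\ell).
\]
\end{lemma}

\begin{proof}
We have $U_\ell=\sum_{k\le\ell}W^{\ell-k}E_k$. The difference of two rows of $W^mE$ is $cE$, where $c=(e_j-e_{j'})W^m$ has sum zero and $\|c\|_1\le\sqrt n\|c\|_2\le\sqrt{2n}\,\lambda^m$. Subtracting the first row of $E$ from every row leaves $cE$ unchanged, so $\|cE\|\le\|c\|_1\delta(E)$. This proves the first claim, and the others follow by summing a geometric series.
\end{proof}

Fix a round and drop the superscript $t$. Let $X_\ell$, $V_\ell$, $\Gamma_\ell$ have rows $\vect{x}_{j,\ell}$, $\vect{v}_{j,\ell}$, $\vect{g}_{j,\ell}$, and put
\[
r_\ell=\delta(X_\ell)+\eta_\ell D,\qquad\varepsilon_\ell=\delta(\Gamma_\ell)+2\beta r_\ell .
\]

\begin{lemma}
\label{lem:errors}
We have $\frac DL\sum_\ell\varepsilon_\ell\le\mathcal{E}$. Moreover, for all $i,j,\ell$,
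\[
\|\vect{d}_{j,\ell}-\nabla F(\vect{x}_{i,\ell})\|\le\delta(\Gamma_\ell)+\beta r_\ell\qquad\text{and}\qquad\|\vect{d}_{j,\ell}\|\le(1+4\tau)G .
\]
\end{lemma}

\begin{proof}
The rows $\eta_\ell(\vect{v}_{j,\ell}-\vect{y}_{j,\ell})$ of $X_{\ell+1}-WX_\ell$ have norm at most $\eta_\ell D$. Since $\|\vect{y}_{j,\ell}-\vect{x}_{j,\ell}\|\le\delta(X_\ell)$, we get $\|\vect{x}_{j,\ell+1}-\vect{x}_{j,\ell}\|\le r_\ell$. So the rows $\nabla f_j(\vect{x}_{j,\ell+1})-\nabla f_j(\vect{x}_{j,\ell})$ of $\Gamma_{\ell+1}-W\Gamma_\ell$ have norm at most $\min(\beta r_\ell,2G)$. As $\delta(X_1)\le D$ and $\delta(\Gamma_1)\le2G$, Lemma~\ref{lem:mix} gives
\[
\sum_\ell r_\ell\le\tau D\Bigl(1+3\sum_\ell\eta_\ell\Bigr),\qquad
\sum_\ell\delta(\Gamma_\ell)\le2\tau\Bigl(G+\beta\sum_\ell r_\ell\Bigr),\qquad
\delta(\Gamma_\ell)\le4\tau G .
\]
Hence $\sum_\ell\varepsilon_\ell\le2\tau G+4\tau\beta\sum_\ell r_\ell$, which yields the first claim.

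Multiplication by $W$ preserves the mean of the rows. By induction, the mean row of $\Gamma_\ell$ is therefore $\frac1n\sum_k\nabla f_k(\vect{x}_{k,\ell})$. This vector has norm at most $G$. It lies within $\delta(\Gamma_\ell)$ of $\vect{d}_{j,\ell}$, and within $\beta\delta(X_\ell)\le\beta r_\ell$ of $\nabla F(\vect{x}_{i,\ell})$. The other two claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix $i$ and $\vect{o}$. Define probability row vectors backwards by
\[
p_{L+1}=e_i,\qquad p_\ell=(1-\eta_\ell)\,p_{\ell+1}W+\eta_\ell\,e_i .
\]
They are deterministic and the same in every round. The points $\vect{z}_\ell=p_\ell X_\ell$ and $\vect{w}_\ell=p_{\ell+1}V_\ell$ lie in $\K$. Since $X_{\ell+1}=(1-\eta_\ell)WX_\ell+\eta_\ell V_\ell$, the term $(1-\eta_\ell)p_{\ell+1}WX_\ell$ is common to $\vect{z}_{\ell+1}$ and $\vect{z}_\ell$, and so
\begin{equation}
\label{eq:identity}
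\vect{z}_{\ell+1}-\vect{z}_\ell=\eta_\ell(\vect{w}_\ell-\vect{x}_{i,\ell}).
\end{equation}
As $\|\vect{z}_\ell-\vect{x}_{i,\ell}\|\le\delta(X_\ell)$, the segment from $\vect{z}_\ell$ to $\vect{z}_{\ell+1}$ stays within $r_\ell$ of $\vect{x}_{i,\ell}$. The mean value theorem on this segment, with~\eqref{eq:identity} and the smoothness of $F$, gives
\begin{equation}
\label{eq:descent}
\langle\nabla F(\vect{x}_{i,\ell}),\vect{x}_{i,\ell}-\vect{w}_\ell\rangle\le\frac{F(\vect{z}_\ell)-F(\vect{z}_{\ell+1})}{\eta_\ell}+\beta r_\ell D .
\end{equation}
Since $\vect{w}_\ell-\vect{o}=\sum_jp_{\ell+1,j}(\vect{v}_{j,\ell}-\vect{o})$, Lemma~\ref{lem:errors} gives
\begin{equation}
\label{eq:oracle}
\langle\nabla F(\vect{x}_{i,\ell}),\vect{w}_\ell-\vect{o}\rangle\le\sum_jp_{\ell+1,j}\langle\vect{d}_{j,\ell},\vect{v}_{j,\ell}-\vect{o}\rangle+\bigl(\delta(\Gamma_\ell)+\beta r_\ell\bigr)D .
\end{equation}
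The numbers $\phi_\ell=F(\vect{z}_\ell)-\inf_{\K}F$ lie in $[0,GD]$, and $1/\eta_\ell$ is non-decreasing, so
\[
\sum_\ell\frac{\phi_\ell-\phi_{\ell+1}}{\eta_\ell}\le\frac{\phi_1}{\eta_1}+\sum_{\ell=2}^L\phi_\ell\Bigl(\frac1{\eta_\ell}-\frac1{\eta_{\ell-1}}\Bigr)\le\frac{GD}{\eta_L}.
\]
Add~\eqref{eq:descent} and~\eqref{eq:oracle}, whose error terms total $\varepsilon_\ell D$, and average over $\ell$ and $t$. By Lemma~\ref{lem:errors},
\begin{equation}
\label{eq:master}
\Gap_i(\vect{o})\le\frac{GD}{L\eta_L}+\mathcal{E}+\sum_{\ell,j}\frac{p_{\ell+1,j}}{L}\biggl[\frac1T\sum_{t=1}^T\langle\vect{d}^t_{j,\ell},\vect{v}^t_{j,\ell}-\vect{o}\rangle\biggr].
\end{equation}
Each bracket is at most the regret of $\mathcal{O}_{j,\ell}$, and the coefficients are non-negative with sum $1$. This proves~\eqref{eq:main}.

For~\eqref{eq:rate}, let $P=GD/(AL^{1-\alpha})$ and $Q=A\beta D^2/((1-\alpha)L^\alpha)$. We have $\sum_\ell\eta_\ell\le AL^{1-\alpha}/(1-\alpha)$, $GD/L\le AP$ and $\beta D^2/L\le Q/A$. Therefore
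\[
\frac{GD}{L\eta_L}\le\max(1,A)\,P,\qquad\mathcal{E}\le2\tau AP+4\tau^2(3+1/A)\,Q .
\]

Finally, the feedback is bounded independently of $L$ and $T$ by Lemma~\ref{lem:errors}, so gradient descent has $\mathcal{R}^T=O(T^{-1/2})$. With losses and initial points fixed in advance, the feedback to $\mathcal{O}_{j,\ell}$ depends only on oracles with second index below $\ell$, so the guarantee of follow-the-perturbed-leader also applies. In that case, take the supremum over $\vect{o}$ in~\eqref{eq:master} and then the expectation.
\end{proof}

\section{Proof of Theorem~\ref{thm:stoc}}
\label{app:stoc}

Along the iterates of the stochastic algorithm, define $\vect{g}^t_{j,\ell}$, $\vect{d}^t_{j,\ell}$ and $\vect{a}^t_{j,\ell}$ by the same recursions, but with exact gradients. Inequality~\eqref{eq:master} holds for every realization, because its proof used nothing about the points $\vect{v}^t_{j,\ell}$ except that they lie in $\K$.

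Fix a round and let $m_\ell=\max_j\|\vect{a}_{j,\ell}-\vect{d}_{j,\ell}\|$, so that $m_1=0$. Each $\vect{g}_{k,\ell+1}$ is within $\beta r_\ell$ of $\vect{d}_{k,\ell}$, which is within $\delta(\Gamma_\ell)$ of $\vect{d}_{j,\ell}$. Averaging over $k$ with weights $W_{jk}$ gives $\|\vect{d}_{j,\ell+1}-\vect{d}_{j,\ell}\|\le\varepsilon_\ell$. From
\[
\vect{a}_{j,\ell+1}-\vect{d}_{j,\ell+1}=(1-\rho_{\ell+1})(\vect{a}_{j,\ell}-\vect{d}_{j,\ell+1})
\]
we get $m_{\ell+1}\le(1-\rho)(m_\ell+\varepsilon_\ell)$ for $\ell<L$, and so $\sum_\ell m_\ell\le(1/\rho-1)\sum_\ell\varepsilon_\ell$. Replacing $\vect{d}$ by $\vect{a}$ in~\eqref{eq:master} thus costs at most $\frac DL\sum_\ell m_\ell\le(1/\rho-1)\mathcal{E}$.

The vector $\widetilde{\vect{a}}^t_{j,\ell}$ is a fixed linear combination of the estimates of round $t$, and $\vect{a}^t_{j,\ell}$ is the same combination of the exact gradients. Hence $\E[\widetilde{\vect{a}}^t_{j,\ell}\mid\mathcal{H}^t]=\vect{a}^t_{j,\ell}$. Since $\mathcal{H}^t$ determines $\vect{v}^t_{j,\ell}$,
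\[
\E\biggl[\frac1T\sum_t\langle\vect{a}^t_{j,\ell},\vect{v}^t_{j,\ell}-\vect{o}\rangle\biggr]
=\E\biggl[\frac1T\sum_t\langle\widetilde{\vect{a}}^t_{j,\ell},\vect{v}^t_{j,\ell}-\vect{o}\rangle\biggr]\le\mathcal{R}^T .
\]
This proves~\eqref{eq:stoc}. For the first choice of parameters, take $\rho=L^{-1/2}\le2/\sqrt{L+3}$ and use $\sum_\ell\eta_\ell\le4AL^{1/4}$. For the second, take $\rho=1$ and use $\sum_\ell\eta_\ell\le2A\sqrt L$.

It remains to check that gradient descent has expected regret $O(T^{-1/2})$. The variable $M_\ell=\max_j\|\widetilde\nabla f_j(\vect{x}_{j,\ell})\|$ has root mean square at most $G+\sqrt n\,\sigma$. The mean of the vectors $\widetilde{\vect{g}}_{j,\ell}$ over $j$ equals the mean of the estimates at step $\ell$. So Lemma~\ref{lem:mix} gives, with $M_0=0$,
\[
\|\widetilde{\vect{d}}_{j,\ell}\|\le M_\ell+2\sqrt{2n}\sum_{k=1}^\ell\lambda^{\ell-k}(M_k+M_{k-1}).
\]
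By Minkowski's inequality, $\|\widetilde{\vect{d}}_{j,\ell}\|$ has root mean square at most $B=(1+4\tau)(G+\sqrt n\,\sigma)$. The same holds for $\|\widetilde{\vect{a}}_{j,\ell}\|$, since $\widetilde{\vect{a}}_{j,\ell}$ is a fixed convex combination of such vectors. The step $\gamma=D/(B\sqrt T)$ then gives expected regret at most $DB/\sqrt T$. \qed

\end{document}
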